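\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{On the failure of stochastic heavy ball for arbitrary data:\\ almost sure divergence or no acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heavy ball method (HB) accelerates gradient descent on quadratics, but it can lose this advantage when gradients are sampled. Kidambi, Netrapalli, Jain and Kakade proved such a loss on a two-dimensional family of regression problems, and later work treated Gaussian data. Both lower bounds concern second moments, which can be dominated by very rare runs. They leave open whether an aggressive tuning accelerates the runs that one actually sees.

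We study noiseless linear regression with an arbitrary distribution of finite, nonsingular covariance, in any dimension $d\ge2$ and at any batch size $B$. For every step size and momentum, either HB diverges exponentially with probability one, or its mean converges at rate $O(dB/(\nu\kappa))$. Here $\kappa$ is the condition number and $\nu$ is an explicit noise level, which is always positive. In particular, the expected distance to the solution obeys this bound, and we show that no moment of order below one does in general. On a class that includes the instances of Kidambi et al.\ with finitely supported data, the lower bound on the rate holds almost surely. For light-tailed data of large effective rank and momentum at least $1/2$, we remove the factor $d$.
\end{abstract}

\section{Introduction}

Momentum is a standard part of large scale stochastic optimization. Its classical justification assumes exact gradients: on a quadratic with condition number $\kappa$, the heavy ball method \cite{polyak} improves the rate of gradient descent from order $1/\kappa$ to order $1/\sqrt\kappa$.

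Kidambi et al.\ \cite{knjk} showed that sampling can destroy this improvement. On their two-dimensional regression problems, the expected loss of HB with batch size one decays at rate $O(1/\kappa)$ for every step size and momentum. Stochastic gradient descent (SGD) already attains this rate, while the accelerated method ASGD of \cite{jain} is faster. Morwani et al.\ \cite{morwani} recently extended the lower bound to Gaussian data with any covariance and any batch size.

Both proofs show that a tuning which accelerates the mean iterate makes the second moment grow. However, the error of HB is a product of random matrices applied to a vector. Such a product can tend to zero almost surely while its second moment tends to infinity. So we ask:

\begin{center}
\emph{When HB is tuned so that its mean accelerates, does it fail on rare runs or on almost all runs?\\ Does the answer depend on the distribution of the data?}
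\end{center}

We show that it fails on almost all runs, for every distribution, once $\kappa$ is large compared with the dimension, the batch size and the inverse noise level. The reason is geometric. Up to the square root of the momentum parameter, a step of HB preserves volume in the space of positions and velocities. Sampling noise spreads mass in this space, and we bound the speed of the spreading from below. The argument needs neither a density nor a fourth moment, so it covers sampling with replacement from any finite data set.

\subsection{Contributions}
\begin{enumerate}
\item We give an explicit condition under which HB diverges almost surely, for arbitrary data (Theorem~\ref{thm:div}). It yields a lower bound on the first moment of the error for every tuning (Theorem~\ref{thm:main}).
\item Under a structural condition on one slow direction, the lower bound on the rate holds almost surely (Theorem~\ref{thm:as}). This upgrades the main result of \cite{knjk} from expectation to probability one when their data are finitely supported (Corollary~\ref{cor:knjk}).
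\item Under moment conditions, for large effective rank and momentum at least $1/2$, we obtain a bound with no dimension factor (Theorem~\ref{thm:free}).
\item For general data, the first moment in Theorem~\ref{thm:main} cannot be replaced by any lower moment, nor by an almost sure rate (Proposition~\ref{prop:sharp}).
\end{enumerate}

\section{Notation}

Vectors carry the Euclidean norm and matrices the operator norm; $\|\cdot\|_F$ is the Frobenius norm. The covariate $a\in\R^d$, $d\ge2$, satisfies $\E\|a\|^2<\infty$ and $H=\E[aa^\top]\succ0$. The target is $b=\langle w^*,a\rangle$ and the loss is $f(w)=\frac12\E(\langle w,a\rangle-b)^2$. Put
\[
L=\lambda_{\max}(H),\qquad \mu=\lambda_{\min}(H),\qquad \tau=\tr H,\qquad \kappa=L/\mu,\qquad \|x\|_H^2=x^\top Hx .
\]
With $a'$ an independent copy of $a$, the \emph{noise level} is
\[
\nu=\E\min\big\{1,\ \|aa^\top-a'a'^\top\|_F^2/\tau^2\big\}.
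\]
It is positive, since otherwise $H=aa^\top$ would have rank one. It is often of constant order. For example, randomized Kaczmarz corresponds to $\|a\|^2\equiv\tau$. Then $\|aa^\top-a'a'^\top\|_F^2=2\tau^2-2\langle a,a'\rangle^2$, and so $\nu\ge1-\|H\|_F^2/\tau^2\ge1-L/\tau$.

Let $A_t=\frac1B\sum_{i=1}^Ba_{t,i}a_{t,i}^\top$, where the $a_{t,i}$ are independent copies of $a$. With step size $\delta>0$ and momentum $\alpha\in[0,1]$, the error $x_t=w_t-w^*$ of HB satisfies
\[
x_{t+1}=x_t-\delta A_tx_t+\alpha(x_t-x_{t-1}),\qquad x_{-1}=x_0 .
\]
The state $\theta_t=(x_t,\,x_t-x_{t-1})$ equals $\Phi_t\theta_0$, where
\[
\Phi_t=M_{t-1}\cdots M_0,\qquad
M_t=\begin{pmatrix}I-\delta A_t&\alpha I\\-\delta A_t&\alpha I\end{pmatrix},\qquad \det M_t=\alpha^d .
\]
The \emph{Lyapunov exponent} is $\gamma=\lim_t t^{-1}\E\log\|\Phi_t\|\in[-\infty,\infty)$. By the Furstenberg--Kesten theorem \cite{fkesten}, $t^{-1}\log\|\Phi_t\|\to\gamma$ almost surely. For $\alpha<1$ we write $\eta=\delta/(1-\alpha)$. ``Almost every $w_0$'' refers to Lebesgue measure.

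\section{Suboptimality of Heavy Ball for Arbitrary Data}

We first recall the baselines at batch size one. If $\E[\|a\|^2aa^\top]\preceq R^2H$, then expanding one step of SGD with step size $1/R^2$ gives $\E\|x_t\|^2\le e^{-t\mu/R^2}\|x_0\|^2$. ASGD attains a rate of order $\sqrt{\mu/(R^2\tilde\kappa)}$, where $\tilde\kappa$ is the statistical condition number of \cite{jain}. When $R^2/L$ and $\tilde\kappa$ are bounded, these rates are of order $1/\kappa$ and $1/\sqrt\kappa$. Our main result places HB with SGD.

\begin{theorem}\label{thm:main}
Suppose that
\[
\rho:=\frac{2^{20}\,dB}{\nu\,\kappa}\le1 .
\]
For every $\delta>0$ and $\alpha\in[0,1]$, at least one of the following holds for almost every $w_0$.
\begin{enumerate}
\item[(i)] Almost surely, $\lim_t t^{-1}\log\|\theta_t\|>0$.
\item[(ii)] $\|\E\theta_t\|\ge Ce^{-\rho t}$ for all $t$.
\end{enumerate}
In either case, $\E\|w_t-w^*\|\ge C'e^{-\rho t}$ for all $t$. Here $C,C'>0$ do not depend on $t$.
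\end{theorem}

Since $\E f(w_t)\ge\frac\mu2(\E\|w_t-w^*\|)^2$, the theorem implies a lower bound on the expected loss of the kind proved in \cite{knjk}, now for every distribution. It also shows that a first-moment rate of order $1/\sqrt\kappa$ requires $B=\Omega(\nu\sqrt\kappa/d)$. The core of the proof is the following bound.

\begin{theorem}\label{thm:div}
Let $h=\min\{1,\delta\tau\}$. If $\alpha>0$ and $1-\alpha\le h$, then
\[
\gamma\ \ge\ \frac12\log\alpha+\frac{\nu h}{2^{16}\,dB}.
\]
In particular, if $1-\alpha\le\nu h/(2^{16}dB)$, then $\gamma>0$, and from almost every $w_0$ HB diverges exponentially with probability one.
\end{theorem}

For example, Polyak's tuning has $\delta\ge1/L$ and $1-\alpha\le4/\sqrt\kappa$. It therefore diverges almost surely whenever $B\le\nu\sqrt\kappa/(2^{18}d)$, although its mean converges at the accelerated rate.

\subsection{Almost sure rates}

Alternative (ii) concerns the mean. The following conditions, with a constant $K\ge1$, turn it into a statement about almost every run.
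\begin{enumerate}
\item[(C1)] We can write $a=a(\omega,\varphi)$, with $\varphi$ uniform on $[0,2\pi)$ and independent of $\omega$, so that the following holds for some nonzero $u\in\mathbb C^d$. For each $\omega$, the vector $aa^\top u$ is a polynomial in $e^{i\varphi}$ with constant term $\lambda(\omega)u$, where $0\le\lambda(\omega)\le K\mu$.
\item[(C2)] There is a subspace $\mathcal V\ne\{0\}$ such that almost surely $a\in\mathcal V\cup\mathcal V^\perp$, and $\|a\|^2\ge L/K$ whenever $a\in\mathcal V\setminus\{0\}$. The choice $\mathcal V=\R^d$ is allowed.
\end{enumerate}

\begin{theorem}\label{thm:as}
Assume (C1) and $K^2\rho\le1$. For every $\alpha\in[0,1]$, every $0<\delta\le4K/L$ and almost every $w_0$, almost surely
\[
\|\theta_t\|\ge e^{-K^2\rho t}\qquad\text{for all large }t .
\]
If in addition $B=1$ and (C2) holds, the conclusion holds for every $\delta>0$.
\end{theorem}

In the instance of \cite{knjk}, $a$ is $\sigma_1ze_1$ or $\sigma_2ze_2$ with equal probability, where $\sigma_1>\sigma_2>0$, $\E z^2=2$ and $\E z^4=2c$. Thus $\kappa=\sigma_1^2/\sigma_2^2$; the condition number used there is $c\kappa$.

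\begin{corollary}\label{cor:knjk}
In this instance let $B=1$ and $z^2\in\{0\}\cup[1/K,K]$. Put $C=2^{21}K^2(c+2)$ and let $\kappa\ge C$. For every $\delta>0$, every $\alpha\in[0,1]$ and almost every $w_0$, almost surely $\|\theta_t\|\ge e^{-Ct/\kappa}$ for all large $t$.
\end{corollary}

\begin{proof}
(C1) holds with $u=e_2$ and no dependence on $\varphi$, and (C2) holds with $\mathcal V=\R e_1$. Let $Y=z^2/2$. Two samples choose different axes with probability $1/2$, and $\tau\le2\sigma_1^2$. Hence $\nu\ge\frac12\E\min\{1,Y^2\}$. By Cauchy--Schwarz, $1=(\E Y)^2\le\E\min\{1,Y^2\}\,\E(1+Y^2)$. So $\nu\ge1/(c+2)$, and Theorem~\ref{thm:as} applies.
\end{proof}

Condition (C1) also covers data whose coordinates do not decouple.
\begin{itemize}
\item \emph{A rotation-invariant slow plane.} Let $a=(r\cos\varphi,r\sin\varphi,\bar a)$, where $\omega=(r,\bar a)$ is arbitrary subject to $r^2\le2K\mu$. Take $u=e_1+ie_2$ and $\lambda=r^2/2$.
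\item \emph{Fourier features.} Let $a=(\sqrt{2\lambda_j}\cos j\varphi,\sqrt{2\lambda_j}\sin j\varphi)_{j=1}^n$ with $\lambda_1\ge\dots\ge\lambda_n=\mu$. Choose $u$ with $a^\top u=\sqrt{2\mu}\,e^{in\varphi}$. Then $aa^\top u$ is a polynomial in $e^{i\varphi}$ with mean $\mu u$. Both conditions hold with $K=1$, and $\nu\ge1/2$.
\end{itemize}

\subsection{Removing the dimension}

\begin{theorem}\label{thm:free}
For every $K\ge1$ there is a constant $C_0$ with the following property. Suppose that
\[
\big(\E\langle a,u\rangle^8\big)^{1/4}\le K\|u\|_H^2\ \text{ for all }u\in\R^d,\qquad
\E[\|a\|^2aa^\top]\succeq\frac\tau K H,\qquad \tau\ge C_0L .
\]
Then, for $\alpha\in[1/2,1]$, Theorem~\ref{thm:main} holds with $\rho$ replaced by $4C_0B\mu/\tau$.
\end{theorem}

The order $B\mu/\tau$ is that of the Gaussian second-moment bound in \cite{morwani}. SGD attains it at $B=1$, since the first assumption allows $R^2=K^2\tau$.

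\subsection{The first moment is the threshold}

Some condition such as (C1) is needed for an almost sure rate.

\begin{proposition}\label{prop:sharp}
Let $0<q<s<1$ and $B=1$. There is a family of two-point distributions in $\R^2$, with fixed $\nu$ and with $\kappa\to\infty$, each of which has the following properties. For a nonempty open set of parameters $(\delta,\alpha)$,
\[
\E\|x_t\|^q\le C\exp\Big(-\frac{t}{120\,\kappa^s}\Big)\|x_0\|^q ,
\]
with $C$ independent of $t$ and $x_0$. For $(\delta,\alpha)=(1,0)$, almost surely $x_t=0$ for all large $t$.
\end{proposition}

\section{Related Work}

\noindent\textbf{Lower bounds for stochastic momentum:} The closest results are Proposition 3 of \cite{knjk} and Theorem 1 of \cite{morwani}. The latter bounds the spectral gap of the second-moment operator by $O(\min\{B\mu/\tau,\kappa^{-1/2}\})$ for Gaussian data. We keep their split into an unstable case and a slow case. What is new is that the instability is almost sure and holds for arbitrary data. The price is a constant much larger than that of \cite{knjk} and, outside Theorem~\ref{thm:free}, a dependence on $d$. Liu and Belkin \cite{liu} prove the analogue of \cite{knjk} for Nesterov's method. Dang et al.\ \cite{dang} construct quadratics on which a particular accelerated tuning diverges at small batch sizes, and Andreyev et al.\ \cite{andreyev} analyze mean-square stability. The papers \cite{paquette,lee} describe HB in high-dimensional limits of random least squares problems.

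\medskip\noindent\textbf{Upper bounds:} Loizou and Richt\'arik \cite{loizou} prove an accelerated rate for the mean iterate. Bollapragada et al.\ \cite{bolla} prove one for the expected distance when the batch is large. Theorem~\ref{thm:main} shows that a large batch is necessary for the second kind of guarantee.

\medskip\noindent\textbf{Products of random matrices:} Lyapunov exponents have been used before to study the stability of SGD, for example in \cite{ziyin}. After rescaling by $\alpha^{t/2}$, the HB recursion is a discrete Schr\"odinger equation with a random matrix potential. Small steps with momentum near one correspond to weak disorder near a band edge. For the scalar case see \cite{dg}; for the Anderson model on a strip see \cite{sb,bgv}. We need a bound that is uniform over the distribution and the spectrum of $H$, and linear in $\delta/B$.

Several of our tools are classical. Deducing growth from a spectral gap on $L^2$ goes back to Furstenberg \cite{furst}, and Shubin, Vakilian and Wolff \cite{svw} used such gaps quantitatively for Bernoulli potentials. Lemma~\ref{lem:pp} is an $L^2$ form of the ping-pong argument for two parabolic maps. Theorem~\ref{thm:as} uses Herman's subharmonicity method \cite{herman}. The fractional power in Proposition~\ref{prop:sharp} was suggested by the singularity of Derrida and Hilhorst \cite{dh}.

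\section{Conclusions and Future Directions}

On sufficiently ill-conditioned regression problems with small batches, the tunings of HB that accelerate the mean diverge with probability one. Our results concern constant parameters and independent samples, and we have not optimized the constants. We do not know the best dependence on $d$ in Theorem~\ref{thm:main}. Nesterov's method needs a different argument, because the determinant of its update is random.

\appendix

\section{Divergence or a slow mean: Proofs of Theorems~\ref{thm:main} and~\ref{thm:div}}

For an invertible $2d\times2d$ matrix $g$, define a unitary operator on $L^2(\R^{2d})$ by
\[
(\pi(g)\phi)(z)=|\det g|^{-1/2}\phi(g^{-1}z).
\]
Then $\pi(gg')=\pi(g)\pi(g')$. Norms of functions are $L^2$ norms. Put
\[
h=\min\{1,\delta\tau\},\qquad m=\max\big\{1,\lfloor1/(4\sqrt h)\rfloor\big\}.
\]
We have $1/64\le m^2h\le1$. If $m\ge2$, then $h=\delta\tau$ and $m^2h\le1/16$.

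The two alternatives of Theorem~\ref{thm:main} come from the following two lemmas.

\begin{lemma}\label{lem:gap}
Let $\alpha>0$ and $1-\alpha\le h$, and put $\ell=\nu m^3h^2/(256B)$. Then $\|\E\pi(\Phi_{2m})\phi\|^2\le(1-\ell)\|\phi\|^2$ for all $\phi\in L^2$.
\end{lemma}

\begin{lemma}\label{lem:root}
Let $\alpha<1$ and $\lambda>0$. Let $r(\lambda)$ be the largest modulus of a root of $z^2-(1+\alpha-\delta\lambda)z+\alpha$.
\begin{enumerate}
\item[(a)] If $\delta\lambda\le(1-\sqrt\alpha)^2$, then $r(\lambda)$ is itself a root, and $1-2\eta\lambda\le r(\lambda)\le1$.
\item[(b)] If $\delta\lambda>(1-\sqrt\alpha)^2$, then $r(\lambda)\ge\sqrt\alpha>1-2\eta\lambda$.
\item[(c)] If $\delta\lambda>2(1+\alpha)$, then $r(\lambda)>1$.
\end{enumerate}
\end{lemma}

\subsection{Proofs of the lemmas}

We first show that no function is almost invariant under two shears that interact strongly.

\begin{lemma}\label{lem:pp}
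Let $X,Y$ be real $2d\times2d$ matrices with $X^2=Y^2=0$. Let $\lambda\in\mathbb C$ be an eigenvalue of $XY$, and let $k$ be a positive integer with $k^2|\lambda|>4$. Then for all $\phi\in L^2$,
\[
\|\phi\|\le\|\pi(I+kX)\phi-\phi\|+\|\pi(I+kY)\phi-\phi\| .
\]
\end{lemma}

\begin{proof}
Suppose that $E$ is measurable and the sets $g^jE$, $j\in\mathbb Z$, are disjoint. Put $b_j=\|\phi1_{g^jE}\|$. Then $\sum b_j^2\le\|\phi\|^2$. Since $b_{j-1}=\|(\pi(g)\phi)1_{g^jE}\|$, also $\sum(b_j-b_{j-1})^2\le\|\pi(g)\phi-\phi\|^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:wander}
\|\phi1_E\|^2=b_0^2\le\frac12\sum_j|b_j^2-b_{j-1}^2|\le\|\phi\|\,\|\pi(g)\phi-\phi\| .
\end{equation}
Choose a nonzero complex row vector $p$ with $pXY=\lambda p$, and put $q=pX$. Then $pY=0$, $qX=0$ and $qY=\lambda p$. Define
\[
E_1=\{z:|pz|<\tfrac k2|qz|\},\qquad E_2=\{z:|qz|<\tfrac{k|\lambda|}2|pz|\}.
\]
The map $I+kX$ preserves $qz$ and adds $k$ to $pz/qz$. So the images of $E_1$ under its powers are disjoint. Likewise, $I+kY$ preserves $pz$ and adds $k\lambda$ to $qz/pz$, so the images of $E_2$ under its powers are disjoint. Because $k^2|\lambda|>4$, a point outside $E_1\cup E_2$ lies in the null set $\{pz=0\}$. Adding \eqref{eq:wander} for $E_1$ and $E_2$ proves the claim.
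\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Factor an iteration as $M_t=F\,S(a_{t,B})\cdots S(a_{t,1})\,D$, where
\[
F=\begin{pmatrix}I&I\\0&I\end{pmatrix},\qquad
S(a)=\begin{pmatrix}I&0\\-\frac\delta Baa^\top&I\end{pmatrix},\qquad
D=\begin{pmatrix}I&0\\0&\alpha I\end{pmatrix}.
\]
Call the factors $S(a)$ \emph{kicks}. By independence, $\E\pi(\Phi_{2m})$ is the product of the averaged operators of the factors, and each of these is a contraction. Apply them in order to a function of norm one. Suppose, for a contradiction, that the squared norm drops by at most $\ell$ in total. Note that $\ell\le1/256$.

\emph{Step 1: two almost invariant functions.}
Pair each kick in the first $m$ iterations with the kick in the same position $m$ iterations later. These $mB$ pairs are disjoint, so for one pair the two drops sum to at most $\ell/(mB)$. Let $\phi$ and $\psi$ be the functions just before its earlier and its later kick. Then $\|\phi\|^2\ge1-\ell$.

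For independent $a,a'$, put
\[
\Delta=aa^\top-a'a'^\top,\qquad \sigma=\min\{1,\|\Delta\|_F/\tau\},\qquad
X=\begin{pmatrix}0&0\\-\frac\delta B\Delta&0\end{pmatrix}.
\]
Then $S(a')^{-1}S(a)=I+X$. Let $\varepsilon_\phi=\|\pi(I+X)\phi-\phi\|$, and define $\varepsilon_\psi$ likewise. By unitarity, the drop at the earlier kick is a variance:
\[
\|\phi\|^2-\|\E\pi(S(a))\phi\|^2=\tfrac12\E\|\pi(S(a))\phi-\pi(S(a'))\phi\|^2=\tfrac12\E\varepsilon_\phi^2 .
\]
The same holds for $\psi$, so $\E(\varepsilon_\phi^2+\varepsilon_\psi^2)\le2\ell/(mB)$. As $\E\sigma^2=\nu>0$, we can fix a realization of $\Delta$ with $\sigma>0$ and $\varepsilon_\phi^2+\varepsilon_\psi^2\le2\ell\sigma^2/(\nu mB)$. For this realization,
\begin{equation}\label{eq:inv}
\varepsilon_\phi+\varepsilon_\psi\le\frac{mh\sigma}{8B}.
\end{equation}

\emph{Step 2: transport between them.}
Let $G$ be the product of the factors from the earlier kick, inclusive, to the later kick, exclusive. It contains $mB$ kicks and $m$ copies each of $F$ and $D$. We have $\psi=\E\pi(G)\phi$, so
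\[
\E\|\pi(G)\phi-\psi\|^2=\|\phi\|^2-\|\psi\|^2\le\ell .
\]
Let $\Sigma$ be the sum of $\delta\|a\|^2/B$ over the kicks in $G$. Its mean is $m\delta\tau$. Thus $\|\pi(G)\phi-\psi\|^2/\ell+\Sigma/(m\delta\tau)$ has mean at most $2$, and we can fix a realization of $G$ with
\begin{equation}\label{eq:transport}
\|\pi(G)\phi-\psi\|\le\sqrt{2\ell},\qquad \Sigma\le2m\delta\tau .
\end{equation}

We claim that the upper right block of $G$ satisfies $\|G_{12}-mI\|\le m/4$. If $m=1$, the order of the factors gives $G_{12}=I$. If $m\ge2$, apply the factors one at a time to $(0,v)$, where $\|v\|=1$. Let $\epsilon$ be the largest distance of the second component from $v$ along the way. The first component is always a sum of at most $m$ earlier second components, so its norm is at most $m(1+\epsilon)$. Only $D$ and the kicks change the second component. Hence
\[
\epsilon\le\big(m(1-\alpha)+m\Sigma\big)(1+\epsilon)\le3m^2h(1+\epsilon)\le\tfrac3{16}(1+\epsilon).
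\]
So $\epsilon\le1/4$. The final first component $G_{12}v$ is a sum of exactly $m$ second components, which proves the claim.

\emph{Step 3: the two shears interact.}
Put $Y=G^{-1}XG$, so that $X^2=Y^2=0$. The matrices $F$ and $S(a)$ preserve the standard symplectic form, and $D$ multiplies it by $\alpha$. Therefore $(G^{-1})_{12}=-\alpha^{-m}G_{12}^\top$, and
\[
|\tr XY|=\frac{\delta^2}{\alpha^mB^2}\,\big|\tr(\Delta G_{12}^\top\Delta G_{12})\big|
\ge\frac{\delta^2m^2}{B^2}\Big(1-\frac24-\frac1{16}\Big)\|\Delta\|_F^2
\ge\frac7{16}\Big(\frac{mh\sigma}B\Big)^2 .
\]
The rank of $XY$ is at most two, so it has an eigenvalue $\lambda$ with $|\lambda|\ge\frac7{32}(mh\sigma/B)^2$. Let $k=\lceil5B/(mh\sigma)\rceil$. Then $k^2|\lambda|>4$. Also $k\le6B/(mh\sigma)$, because $mh\sigma\le1$.

Since $I+kX=(I+X)^k$, unitarity and \eqref{eq:transport} give
\begin{align*}
\|\pi(I+kX)\phi-\phi\|&\le k\varepsilon_\phi,\\
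\|\pi(I+kY)\phi-\phi\|&=\|\pi(I+kX)\pi(G)\phi-\pi(G)\phi\|\le k\varepsilon_\psi+2\sqrt{2\ell}.
\end{align*}
Lemma~\ref{lem:pp} and \eqref{eq:inv} now yield $\|\phi\|\le3/4+\sqrt2/8<0.93$. This contradicts $\|\phi\|^2\ge255/256$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
We use $\delta\lambda/(1-\sqrt\alpha)\le2\eta\lambda$. In (a), the roots are real and satisfy $0\le r_-\le\sqrt\alpha\le r_+$. Evaluating the polynomial at $1$ gives $(1-r_+)(1-r_-)=\delta\lambda$. So $0\le1-r_+\le\delta\lambda/(1-\sqrt\alpha)$. In (b), the product of the roots is $\alpha$, and $1-\sqrt\alpha<\delta\lambda/(1-\sqrt\alpha)$. In (c), the polynomial is negative at $-1$.
\end{proof}

It remains to check that the exponent $\gamma$ is visible from a start with zero velocity.

\begin{lemma}\label{lem:start}
For almost every $w_0$, almost surely $t^{-1}\log\|\theta_t\|\to\gamma$.
\end{lemma}

\begin{proof}
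Let $\alpha>0$. Then the $M_t$ are i.i.d.\ and invertible, and $\log^+\|M_t^{\pm1}\|$ are integrable. For such matrices, Furstenberg and Kifer \cite{fkifer} prove that there is a deterministic proper subspace $\mathcal W$, almost surely invariant under $M_0$, such that $t^{-1}\log\|\Phi_t\theta\|\to\gamma$ almost surely for each $\theta\notin\mathcal W$. Suppose that $\mathcal W$ contained every $(x,0)$. It would then contain every $(\E M_0)(x,0)=(x-\delta Hx,-\delta Hx)$, and hence all of $\R^{2d}$. So the exceptional $x_0$ lie in a proper subspace.

Let $\alpha=0$. Then $\Phi_t(x,v)=\Phi_t(x,0)$. So $\|\theta_t\|\ge\|\Phi_t\|\,|\langle u_t,x_0\rangle|$ for a unit vector $u_t$ determined by $\Phi_t$. If $x_0$ is an independent standard Gaussian vector, Borel--Cantelli gives $|\langle u_t,x_0\rangle|\ge t^{-2}$ for all large $t$. Fubini's theorem completes the proof.
\end{proof}

\subsection{Proofs of the theorems}

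\begin{proof}[Proof of Theorem~\ref{thm:div}]
Let $t$ be a multiple of $2m$. By Lemma~\ref{lem:gap} and $m^2h\ge1/64$,
\[
\|\E\pi(\Phi_t)\|\le e^{-\ell t/(4m)}\le e^{-\nu ht/(2^{16}B)} .
\]
Let $\phi$ and $\psi$ be the indicators of the centered balls of radii $1$ and $R$ in $\R^{2d}$, so that $\|\psi\|=R^d\|\phi\|$. The inner product $\langle\pi(\Phi_t)\phi,\psi\rangle$ is nonnegative, and it equals $\alpha^{dt/2}\|\phi\|^2$ when $\|\Phi_t\|\le R$. Taking expectations,
\[
\Pr(\|\Phi_t\|\le R)\le(R\,\alpha^{-t/2})^d\,e^{-\nu ht/(2^{16}B)} .
\]
For $R=e^{\beta t}$ with $\beta<\frac12\log\alpha+\nu h/(2^{16}dB)$, the right side tends to zero. Hence $\gamma\ge\beta$, which proves the first claim. Under the hypothesis of the second claim, $\alpha\ge3/4$, so $\frac12\log\alpha\ge-\frac23(1-\alpha)$. Thus $\gamma>0$, and Lemma~\ref{lem:start} gives divergence.
\end{proof}

By the contrapositive of the second claim, and since $\tau\ge L$,
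\begin{equation}\label{eq:eta}
\gamma\le0\quad\Longrightarrow\quad\alpha<1\ \text{ and }\ \eta\mu\le\frac{\rho}{16}\max\{1,\delta L\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\gamma>0$, Lemma~\ref{lem:start} gives (i). Suppose that $\gamma\le0$, so that $\alpha<1$. Along an eigenvector of $H$ with eigenvalue $\lambda$, the mean $\E\theta_t$ evolves by
\[
T=\begin{pmatrix}1-\delta\lambda&\alpha\\-\delta\lambda&\alpha\end{pmatrix},
\]
whose spectral radius is $r(\lambda)$. The vectors $e_1$ and $Te_1$ span $\R^2$, and $\|T^tTe_1\|\le\|T\|\,\|T^te_1\|$. So $\|T^te_1\|\ge c\|T^t\|\ge c\,r(\lambda)^t$ for some $c>0$. For almost every $w_0$ it follows that
\[
\|\E\theta_t\|\ge C\max\{r(L),r(\mu)\}^t .
\]
If $\delta L>2(1+\alpha)$, then $r(L)>1$. Otherwise $\delta L\le4$, and Lemma~\ref{lem:root} with \eqref{eq:eta} gives $r(\mu)\ge1-\rho/2\ge e^{-\rho}$. This proves (ii).

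In case (i), $\E\|\theta_t\|$ is positive and tends to infinity by Fatou's lemma. In case (ii), $\E\|\theta_t\|\ge\|\E\theta_t\|$. It remains to pass from $\theta_t$ to $x_t$. For $x\ne0$, the vector $aa^\top x$ is not almost surely constant: otherwise it would equal $Hx\ne0$, and $a$ would lie on a fixed line. By compactness, $\E\|(A_0-A_1)x\|\ge c'\|x\|$ for all $x$, with $c'>0$. For fixed $z$, the triangle inequality gives $\E\|z-\delta A_0x\|\ge\frac\delta2\E\|(A_0-A_1)x\|$. Conditioning on the past, we get $\E\|x_t\|\ge\frac{\delta c'}2\E\|x_{t-1}\|$ for $t\ge1$. So $\E\|\theta_t\|$ is at most a constant times $\E\|x_t\|$.
\end{proof}

\section{Almost sure rates: Proof of Theorem~\ref{thm:as}}

\begin{lemma}\label{lem:herman}
Assume (C1), $\alpha<1$ and $2K\eta\mu<1$. Then $\gamma\ge\log(1-2K\eta\mu)$.
\end{lemma}

\begin{proof}
The determinant of $\Phi_t$ gives $\gamma\ge\frac12\log\alpha$. By Lemma~\ref{lem:root}(b), this suffices if $\delta K\mu>(1-\sqrt\alpha)^2$. So assume the opposite inequality, and let $r=r(K\mu)\in[1-2K\eta\mu,1]$.

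Condition on the variables $\omega$ of all samples, and let $\bar\lambda_t\le K\mu$ be the average of $\lambda(\omega)$ over batch $t$. Put
\[
\zeta_t=\begin{pmatrix}u^\top x_t\\u^\top x_{t-1}\end{pmatrix},\qquad
T_t=\begin{pmatrix}1+\alpha-\delta\bar\lambda_t&-\alpha\\1&0\end{pmatrix}.
\]
Given the earlier phases, $\zeta_{t+1}$ is a polynomial in the $B$ variables $e^{i\varphi}$ of batch $t$, with constant term $T_t\zeta_t$. Apply Jensen's formula in each variable. For every fixed row vector $p$, the average of $\log|p\,\zeta_{t+1}|$ over these phases is then at least $\log|p\,T_t\zeta_t|$. Starting from $p=(1,0)$ and working backwards in time, we find that the average of $\log|u^\top x_t|$ over all phases is at least $\log|u^\top x_0|+\log|y_t|$, where
\[
y_{t+1}=(1+\alpha-\delta\bar\lambda_t)y_t-\alpha y_{t-1},\qquad y_0=y_{-1}=1 .
\]
If $y_t\ge ry_{t-1}>0$, then $y_{t+1}\ge(1+\alpha-\delta K\mu-\alpha/r)y_t=ry_t$. By induction, $y_t\ge r^t$. Choose $x_0$ with $u^\top x_0\ne0$. Since $|u^\top x_t|\le\|u\|\|x_0\|\|\Phi_t\|$, we get $\E\log\|\Phi_t\|\ge t\log r-O(1)$.
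\end{proof}

\begin{lemma}\label{lem:large}
Assume (C2), $B=1$ and $\delta\ge4K/L$. Then $\gamma\ge0$.
\end{lemma}

\begin{proof}
Start from a nonzero $x_0\in\mathcal V$. The iterates stay in $\mathcal V$, where samples from $\mathcal V^\perp$ act as zero. So we work in $\mathcal V$, and each sample satisfies $a=0$ or $\delta\|a\|^2\ge4$.

We show by induction that $x_{t-1}=Y_tx_t$ for a symmetric $Y_t$ with $\|Y_t\|\le1$. Take $Y_0=I$. Given $Y_t$, we have $x_{t+1}=Zx_t$, where
\[
Z=T-\delta aa^\top,\qquad I\preceq T=(1+\alpha)I-\alpha Y_t\preceq3I .
\]
If $a=0$, then $Z\succeq I$. Otherwise the Rayleigh quotient of $Z$ is at least $1$ on $a^\perp$ and at most $-1$ at $a$. So one eigenvalue is at most $-1$ and all others are at least $1$. In both cases we may take $Y_{t+1}=Z^{-1}$. Thus $\|x_t\|$ never decreases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
By Lemma~\ref{lem:start}, it suffices to show that $\gamma>-K^2\rho$. We may assume $\gamma\le0$. If $\delta L\le4K$, then \eqref{eq:eta} gives $2K\eta\mu\le K^2\rho/2\le1/2$. Lemma~\ref{lem:herman} yields $\gamma\ge\log(1-K^2\rho/2)>-K^2\rho$. Under (C2) with $B=1$, Lemma~\ref{lem:large} covers all larger $\delta$.
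\end{proof}

\section{Removing the dimension: Proof of Theorem~\ref{thm:free}}

Here $c,C>0$ depend only on $K$ and may change from line to line. We take $C_0\ge2K$ large in terms of them.

\begin{lemma}\label{lem:free}
Under the assumptions of Theorem~\ref{thm:free}, let $\alpha\ge1/2$, $\delta L\le2(1+\alpha)$ and $\delta\tau/B\ge C_0(1-\alpha)$. Then $\gamma>0$.
\end{lemma}

Thus $\gamma\le0$ and $\delta L\le2(1+\alpha)$ imply $\eta\le C_0B/\tau$. Using this bound on $\eta$ in the proof of Theorem~\ref{thm:main} gives Theorem~\ref{thm:free}.

\begin{proof}
\emph{Step 1: a quadratic form.} Put
\[
P=I-\frac{\delta H}{1+\alpha},\qquad \xi=\delta\min\Big\{1,\frac{\delta\tau}{C_0B}\Big\},\qquad \Lambda=\frac{\delta^2\tau}{B\xi}.
\]
The hypotheses give
\begin{equation}\label{eq:par}
0\preceq I-P^2\preceq2\delta H,\qquad(1-\alpha)\delta\le\xi\le\frac4L,\qquad\Lambda\ge C_0,\qquad\frac{\delta^2L}{B\xi}\le4 .
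\end{equation}
Start from $x_0\ne0$, so that $\theta_t\ne0$ for all $t$. Write $x=x_t$, $y=x_{t-1}$, $p=Px-\alpha y$ and $g=x^\top(I-P^2)x$. Define
\begin{align*}
N_t&=\|x-\alpha Py\|^2+\alpha^2y^\top(I-P^2)y+\xi\|y\|_H^2=\|p\|^2+g+\xi\|y\|_H^2,\\
W&=\|p\|^2+\alpha^2g+\xi\|x\|_H^2 .
\end{align*}
Both are positive definite forms in $\theta_t$. Let $G_t=\xi\|x\|_H^2/W$ and $U_t=\xi\|y\|_H^2/N_t$, which lie in $[0,1]$.

By \eqref{eq:par}, $N_t-W\le3\xi\|x\|_H^2+\xi\|y\|_H^2$. Since $\alpha y=Px-p$ and $\alpha\ge1/2$, also $\xi\|y\|_H^2\le8\xi\|x\|_H^2+32\|p\|^2\le32W$. Hence $N_t\le36W$, and
\begin{equation}\label{eq:det}
\log(N_t/W)\le(N_t-W)/W\le3G_t+36U_t .
\end{equation}

\emph{Step 2: the noise increases its logarithm.} Let $\E_t$ denote expectation given the past. Put $n=\delta(A_t-H)x$, $s=\langle p,n\rangle/W$ and $r=\|n\|^2/W$. Since $x_{t+1}-\alpha Px=p-n$,
\[
N_{t+1}/W=1-2s+r\ge G_t .
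\]
Assume for now that $G_t>0$. An average of $B$ independent copies of a centered vector $Z$ has fourth moment at most $3\E\|Z\|^4/B^2$. Minkowski's inequality gives $(\E\|a\|^8)^{1/4}\le K\tau$. Together with Cauchy--Schwarz, the moment assumptions and \eqref{eq:par}, these facts yield
\begin{gather*}
\E_ts=0,\qquad \E_ts^4\le C\Big(\frac{\delta^2\|p\|_H^2\|x\|_H^2}{BW^2}\Big)^2\le CG_t^2,\\
\E_tr\ge\frac{\delta^2(\tau/K-L)\|x\|_H^2}{BW}\ge\frac{\Lambda G_t}{2K},\qquad \E_tr^2\le C(\Lambda G_t)^2 .
\end{gather*}
By the Paley--Zygmund inequality, $r\ge\Lambda G_t/(4K)$ with conditional probability at least $c$. Concavity of the logarithm then gives
\[
\E_t\log(1+r/2)\ge c\,G_t\log\big(1+C_0/(8K)\big).
\]
We also have the pointwise inequality
\begin{equation}\label{eq:point}
\log(1-2s+r)\ge\log(1+r/2)-2s-16s^2-256s^4\log(1/G_t).
\end{equation}
For $|s|\le1/4$, it follows from $1-2s+r\ge(1-2s)(1+r/2)$ and $\log(1-2s)\ge-2s-4s^2$. For $|s|>1/4$, note that $2|s|\le8s^2$. If $r\ge4|s|$, the left side is at least $\log(1+r/2)$, which suffices. If $r<4|s|$, then $\log(1+r/2)\le8s^2$, so the right side is at most $\log G_t$, which also suffices.

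Take expectations in \eqref{eq:point} and use $G_t^2\log(1/G_t)\le G_t$. Note also that $U_{t+1}=G_t/(1-2s+r)\le2G_t+1_{\{|s|>1/4\}}$. We obtain
\begin{equation}\label{eq:noise}
\E_t\log(N_{t+1}/W)\ge\big(c\log(1+C_0/(8K))-C\big)G_t,\qquad \E_tU_{t+1}\le CG_t .
\end{equation}
Both bounds are trivial if $G_t=0$, since then $x=n=0$.

\emph{Step 3: positive drift.} Put $\Psi_t=\log N_t-36U_t$. For $C_0$ large, \eqref{eq:det} and \eqref{eq:noise} give $\E_t\Psi_{t+1}\ge\Psi_t+G_t$. By dominated convergence, $G_t+\E_tG_{t+1}$ is a continuous function of $\theta_t/\|\theta_t\|$. It is positive, because $x_t=0$ forces $x_{t+1}=-\alpha x_{t-1}\ne0$. So it has a positive minimum. Therefore $\E\log N_{2t}$ grows at least linearly in $t$, and $\gamma>0$.
\end{proof}

\section{Lower moments: Proof of Proposition~\ref{prop:sharp}}

Fix $Q>1$ so large that $p=Q^{-s}$ satisfies $pQ\ge5$ and $pQ^q\le1/5$. For odd $k\ge1$, define $\vartheta\in(0,\pi/2)$ by $\tan^2\vartheta=Q^{-k}$. Let
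\[
a=\begin{cases}(\sqrt{1+Q},\,0)&\text{with probability }p,\\(\cos\vartheta,\,\sin\vartheta)&\text{with probability }1-p.\end{cases}
\]
Then $6\le\tau=1+pQ\le Q$. The two values of $aa^\top$ differ by at least $Q$ in their first entry, so $\nu=2p(1-p)$ for all $k$. Also $\det H=p(1-p)(1+Q)\sin^2\vartheta\le\tau Q^{-k}$. Hence $\kappa\ge\tau^2/(4\det H)\ge Q^k$, and $p^k\ge\kappa^{-s}$.

Take $(\delta,\alpha)=(1,0)$. A step multiplies $x_t$ by $R=\operatorname{diag}(-Q,1)$ or by the orthogonal projection $\Pi$ onto the line through $(-\sin\vartheta,\cos\vartheta)$. As $k$ is odd,
\[
\Pi R^j\Pi=\cos^2\vartheta\,\big(1-(-Q)^{j-k}\big)\,\Pi .
\]
In particular $\Pi R^k\Pi=0$. This pattern occurs almost surely, which proves the last claim of the proposition.

For the moment bound, put
\[
g_j=|1-(-Q)^{j-k}|^q,\qquad \Theta(r)=\sum_{j\ge0}(1-p)p^jg_je^{r(j+1)} .
\]
We have $g_k=0$, $g_j\le1+Q^{j-k}$ for $j<k$, and $g_j\le1+Q^{q(j-k)}$ for $j>k$. Therefore
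\[
\Theta(0)\le1+(1-p)p^k\Big(-1+\sum_{i\ge1}(pQ)^{-i}+\sum_{i\ge1}(pQ^q)^i\Big)\le1-\tfrac25p^k .
\]
Since $p^jg_j\le2\cdot5^{-j}$, we have $\Theta'(r)\le4\sum_j(j+1)(2/5)^j<12$ for $0\le r\le\log2$. So $r=p^k/60$ satisfies $\Theta(r)<1$.

Let $Z_t$ be the product of the first $t$ step matrices, so that $x_t=Z_tx_0$. Every word in $R$ and $\Pi$ is either $R^i$ or, uniquely, $R^i\Pi R^{j_1}\Pi\cdots R^{j_l}\Pi R^{i'}$ with $l\ge0$. Summing over words gives
\[
\sum_{t\ge0}e^{rt}\,\E\|Z_t\|^q\le J+2J^2\sum_{l\ge0}\Theta(r)^l<\infty,\qquad\text{where }J=\sum_{i\ge0}(2pQ^q)^i .
\]
As $\|\Phi_t\|\le2\|Z_t\|+\|Z_{t-1}\|$, there is a $t_0\ge1$ with $\E\|\Phi_{t_0}\|^q<e^{-rt_0/2}$. By continuity, this strict inequality persists for all $(\delta,\alpha)$ near $(1,0)$, including an open set with $\alpha>0$. The sequence $\E\|\Phi_t\|^q$ is submultiplicative. So for these parameters it is at most $Ce^{-rt/2}$, and $r/2\ge1/(120\kappa^s)$. \qed

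\end{document}
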